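# Effective-range Bounds for Bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The losses of different arms often rise and fall together, so that their spread within a round, the *effective range* $\varepsilon$, is much smaller than their size. Regret scales with $\varepsilon$ under full information, and provably does not under bandit feedback. We determine what happens for every feedback graph.

For strongly observable graphs and long horizons, the minimax regret is $\tilde\Theta(\sqrt{(\nu-1+\varepsilon^2\alpha)T})$, where $\alpha$ is the independence number and $\nu$ is a packing number. A common shift of the losses is therefore harmless exactly when $\nu=1$. For weakly observable graphs and long horizons, it is $\tilde\Theta(\varepsilon\,\delta_\varepsilon^{1/3}T^{2/3})$, where $\delta_\varepsilon$ is a multi-scale version of the weak domination number. For a fixed graph, we show that one of seven rates holds uniformly over all $\varepsilon$ and $T$. We also characterize the graphs that admit shift-invariant small-loss bounds.

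Our algorithms build on the unconstrained loss shifting of Lee, Luo, and Zhang (2020), which we combine with shifts that depend on the arm played.

**Keywords:** multi-armed bandits, feedback graph, effective range, loss shifting.

## 1 Introduction

In online learning with graph feedback (Mannor and Shamir, 2011), a learner repeatedly picks one of $K$ arms and sees the losses of its out-neighbors in a directed graph. The expert problem and the bandit problem are the two best-known instances. Alon et al. (2015) proved that the minimax regret over $T\ge K^3$ rounds is $\tilde\Theta(\sqrt{\alpha T})$ for strongly observable graphs and $\tilde\Theta(d^{1/3}T^{2/3})$ for weakly observable ones. Here $\alpha$ is the independence number and $d$ is the weak domination number.

These bounds ignore a symmetry of the problem: adding the same number to all losses in a round does not change the regret. With full information this symmetry can be exploited. If the losses within each round differ by at most $\varepsilon$, regret $O(\varepsilon\sqrt{T\ln K})$ is achievable (Cesa-Bianchi et al., 2007). With bandit feedback it cannot. Gerchinovitz and Lattimore (2016) showed that regret $\Omega(\sqrt{KT})$ persists when $\varepsilon$ is of order $\sqrt{K/T}$, and also when one arm is best in every round.

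Later work found particular kinds of extra information that restore the dependence on $\varepsilon$ (Cesa-Bianchi and Shamir, 2018; Thune and Seldin, 2018). It remained open which feedback graphs allow this, and how much a small range helps on the others.

**Table 1.** Main results. The first two rows hold once $T$ exceeds a polynomial in $K/\varepsilon$. In the last row, $\Lambda_\star$ is the loss of the best arm in excess of the per-round minimum. Section 2 gives the definitions.

| Graph type | Unrestricted losses (Alon et al., 2015) | This work |
|---|---|---|
| Strongly observable | $\tilde\Theta(\sqrt{\alpha T})$ | $\tilde\Theta(\sqrt{(\nu-1+\varepsilon^2\alpha)T})$ |
| Weakly observable | $\tilde\Theta(d^{1/3}T^{2/3})$ | $\tilde\Theta\big(\varepsilon\,(\max_{r\le1/\varepsilon}r^2d_r)^{1/3}\,T^{2/3}\big)$ |
| Strongly revealing | $\tilde\Theta(\sqrt T)$ | $\tilde O(\sqrt{K\Lambda_\star}+K)$, impossible on all other graphs |

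We answer both questions for all directed graphs (see Table 1).

- (Sections 3.2 and 3.3) For strongly observable graphs, the independence number multiplies only the range. The common level of the losses is multiplied by $\nu-1$, which can be zero even when $\alpha=K-1$. Our algorithm adapts to unknown, time-varying ranges, and we prove a matching lower bound for every such graph.
- (Section 3.4) Having one arm that is best in every round allows $o(\sqrt T)$ regret if and only if the graph is strongly revealing.
- (Section 4) For weakly observable graphs, the optimal learner compares arms through chains of observations. Its regret is governed by domination numbers $d_r$ at all scales $r\le1/\varepsilon$.
- (Section 5) For each fixed graph, we find the minimax regret for all $\varepsilon$ and $T$, up to factors depending only on $K$.

Our starting point is an idea that Lee et al. (2020) developed for small-loss bounds. A little log-barrier in the regularizer allows the loss estimator to be shifted by an arbitrary amount, with almost no forced exploration. We use this to run an estimator in which each arm subtracts its own baseline, and other arms estimate that baseline and add it back.

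**Related work.** The closest works are the following.

- Cesa-Bianchi and Shamir (2018) give the learner either advance estimates of the losses or an anchor value. By their erratum, the anchor result requires a lower bound on all losses.
- Thune and Seldin (2018) obtain $\tilde O(\varepsilon\sqrt{KT})$ when the learner may query one extra arm of its choice.
- Eldowa et al. (2026) exploit tree-structured similarities between arms with two-point feedback.
- Cesa-Bianchi et al. (2026) introduced strongly revealing graphs to characterize regret with switching costs. Their algorithm reads only loss differences, so after rescaling it handles a known range on those graphs, all of which have $\alpha=\nu=1$.

Small-loss bounds for feedback graphs (Lee et al., 2020; Zhang et al., 2026) are not shift-invariant. They give no improvement when all losses fluctuate around $1/2$. The classification of partial monitoring (Bartók et al., 2014) fixes the game and lets $T$ grow, so it does not capture the dependence on $\varepsilon$. We credit individual techniques where they are used.

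## 2 Problem Setup and Notations

Let $K,T\ge2$ and $[K]=\{1,\dots,K\}$. A directed graph $G$ on $[K]$ is known to the learner. We write $N(a)$ for the out-neighborhood of $a$, and $N(A)=\bigcup_{a\in A}N(a)$. An adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$ in advance. In round $t$ the learner plays $I_t$ and observes $\ell_{t,i}$ for $i\in N(I_t)$. The regret is
$$\mathrm{Reg}=\mathbb E\sum_t\ell_{t,I_t}-\min_i\sum_t\ell_{t,i}.$$
The *level*, *effective range*, and *excess loss* are
$$c_t=\min_i\ell_{t,i},\qquad \varepsilon_t=\max_i\ell_{t,i}-c_t,\qquad \Lambda_\star=\min_i\sum_t(\ell_{t,i}-c_t).$$
For $\varepsilon\in(0,1]$, let $R_G(T,\varepsilon)$ be the minimax regret over sequences with $\max_t\varepsilon_t\le\varepsilon$.

**Observability.** Let $S$ be the set of arms with a self-loop, and $\bar S$ its complement. An arm is *observable* if some arm observes it. It is *strongly observable* if it lies in $S$ or is observed by all other arms. The graph is observable, or strongly observable, if all its arms are. An arm or graph that is observable but not strongly observable is *weakly observable*.

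**Independence and packing.** The independence number $\alpha$ is the largest size of a set with no edge between distinct members. Two distinct arms are *linked* if they observe a common arm, or if one of them observes both. The *packing number* $\nu\ge1$ is the largest size of a set of pairwise unlinked arms. For example, an undirected graph with all self-loops has $\nu=1$ exactly when its diameter is at most two. A graph is *strongly revealing* if every pair of arms has a member that observes both.

**Domination at scale $r$.** Call two arms *comparable* if some $N(a)$ contains both, and let $\mathrm{dist}$ be the shortest-path distance for this relation. It may be infinite, and the distance to the empty set is infinite. For an integer $r\ge1$, arm $i$ is *$r$-hidden* if
$$\mathrm{dist}\big(i,\ \{j\}\cup N(i)\cup N(j)\big)\ge r\quad\text{for some }j\ne i.$$
For an observable graph, let $d_r$ be the smallest size of a set $\mathcal D$ such that $\mathrm{dist}(i,N(\mathcal D))<r$ for every $r$-hidden arm $i$. The $1$-hidden arms are the weakly observable ones, so $d_1$ is the weak domination number $d$. Define
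$$\delta_\varepsilon=\max_{1\le r\le1/\varepsilon}r^2d_r .$$

**Other notations.** We write $p(A)=\sum_{a\in A}p_a$. The all-one vector is $\mathbf 1$, and the indicator vector of $A$ is $\mathbf 1_A$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $K$ and $T$, while $O_K,\Theta_K$ hide factors depending only on $K$.

## 3 Strongly Observable Graphs

We first give a learning rule that accepts large signed estimators (Section 3.1). We then design an estimator whose variance separates the level from the range (Section 3.2), and show that the result is optimal (Section 3.3). Section 3.4 treats the excess loss.

### 3.1 Learning from Shifted Estimators

Let $\Omega$ be the set of distributions on $[K]$ with all $p_i\ge1/(KT)$. We use one of two base regularizers:
$$\Phi_1(p)=\ln K+\sum_ip_i\ln p_i,\qquad \Phi_2(p)=\sum_i\ln\frac1{p_i}.$$
On $\Omega$ they satisfy $0\le\Phi_\lambda\le Z_\lambda$, where $Z_1=\ln K$ and $Z_2=K\ln(KT)$.

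> **Algorithm 1.** Parameters: $\lambda\in\{1,2\}$, $\gamma>0$, and $\mu\in[0,1/2]$. Set $\beta_1=0$. In round $t$:
> 1. Let $\psi_t=\beta_t\Phi_\lambda+\gamma\Phi_2$ and $p_t=\arg\min_{p\in\Omega}\ \langle p,\sum_{\tau<t}g_\tau\rangle+\psi_t(p)$.
> 2. With probability $1-\mu$, draw $I_t\sim p_t$. Otherwise explore, by a rule to be specified.
> 3. Build an estimator $g_t\in\mathbb R^K$ from the feedback.
> 4. Set $\beta_{t+1}=\beta_t+\omega_t/Z_\lambda$, where $\omega_t=2\sum_ig_{t,i}^2\big/\big(\beta_tp_{t,i}^{-\lambda}+\gamma p_{t,i}^{-2}\big)$.

The next lemma is a self-tuning form of the unconstrained loss shifting lemma of Lee et al. (2020). The hybrid regularizer goes back to Bubeck et al. (2018), and the update of $\beta_t$ follows de Rooij et al. (2014).

**Lemma 1.** *Suppose that in every round, (a) the conditional mean of $g_t$ given the past is $\ell_t-z_t\mathbf 1$ for some scalar $z_t$, and (b) $p_{t,i}|g_{t,i}|\le\gamma/2$ for all $i$. Then Algorithm 1 ensures*
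$$\mathrm{Reg}\le4\sqrt{Z_\lambda\,\mathbb E\sum_{t,i}p_{t,i}^\lambda g_{t,i}^2}+2\gamma K\ln(KT)+(1+\mu T)\max_t\varepsilon_t .$$

The proof is in Appendix A. Condition (b) allows negative estimates of size $1/p_{t,i}$, which lets us take $\mu=0$ throughout Section 3.

### 3.2 $\tilde O(\sqrt{(\nu-1+\varepsilon^2\alpha)T})$ Regret Bound

The usual estimator divides the whole loss of arm $i$ by the probability of observing it. We instead split the loss as
$$\ell_i=(\ell_i-m_a)+m_a,$$
where $a$ observes $i$ and $m_a$ is an average of losses that $a$ observes. The first term is at most $\varepsilon_t$ in size. We choose the average so that *every arm sharing an observation with $a$* helps to estimate the second term.

Assume first that $|\bar S|\ne1$, so that every $N(a)$ is nonempty. Let $M(a)=\{b:N(a)\cap N(b)\ne\emptyset\}$. For each $b\in M(a)$, fix a witness $w(a,b)\in N(a)\cap N(b)$. We drop the index $t$ from $p$, $\ell$, and $I$.

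> **Algorithm 2 (estimator for strongly observable graphs).**
> 1. Let $V_a=p(M(a))$. Let $y=\ell_{w(I,I)}$ if $\nu=1$, and $y=0$ otherwise.
> 2. Define the baseline of each arm $a$, and its estimate, by
> $$m_a=\sum_{b\in M(a)}\frac{p_b}{V_a}\,\ell_{w(a,b)},\qquad \hat m_a=\frac{\mathbb 1\{I\in M(a)\}}{V_a}\big(\ell_{w(a,I)}-y\big).$$
> 3. For $i\in S$, let $A_i=\{a: i\in N(a),\ V_a\ge V_i/2\}$. For $i\in\bar S$, let $A_i=[K]\setminus\{i\}$. With $W_i=p(A_i)$, set
> $$\hat\ell_i=\frac{\mathbb 1\{I\in A_i\}}{W_i}(\ell_i-m_I)+\sum_{a\in A_i}\frac{p_a}{W_i}\,\hat m_a .$$
> 4. If some $i_0\in\bar S$ has $p_{i_0}>1/2$, return $g=\hat\ell-\hat\ell_{i_0}\mathbf 1$. Otherwise return $g=\hat\ell$.

Only $m_I$ is ever evaluated, so the estimator uses only observed losses. The condition $V_a\ge V_i/2$ discards observers whose baselines are poorly estimated, and we show that this costs only a logarithmic factor. Step 4 is the shift that Lee et al. (2020) use for arms without self-loops.

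If $\bar S=\{u\}$, we run Algorithm 2 on the losses $\ell-\ell_u\mathbf 1$ and on the graph with $N(u)$ replaced by $\{u\}$. This feedback is available because every other arm observes $u$, and the new loss of $u$ is always zero.

**Theorem 2.** *Let $G$ be strongly observable. Put $\sigma=1$, or, if $\nu=1$, let $\sigma>0$ be any upper bound on $\max_t\varepsilon_t$. Algorithm 1 with $\lambda=1$, $\gamma=10\sigma$, $\mu=0$, and the estimator above ensures*
$$\mathrm{Reg}=O\left(\sqrt{\ln K\sum_{t}\Big((\nu-1)\,c_t^2+\alpha\ln^2(KT)\,\varepsilon_t^2\Big)}+\sigma K\ln(KT)\right).$$

The proof is in Appendix B. With $\sigma=1$, the algorithm needs no information about the losses. Up to logarithms and the additive term, the bound is never worse than $\sqrt{\alpha T}$.

As an example, split the arms into groups of size at most $n$, and let each arm observe its own group and arm $1$. Then $\nu=1$ and $\alpha\le\lceil K/n\rceil$. Thus $n$ fixed extra observations give regret $\tilde O(\varepsilon\sqrt{KT/n}+K)$. For $n=1$ this recovers, up to logarithms, the rate of Thune and Seldin (2018) without any freedom to choose the extra arm.

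### 3.3 A Matching Lower Bound

Gerchinovitz and Lattimore (2016) hide the best arm in noise shared by all arms. Side observations can cancel such noise, so we add a second, local noise of size $\varepsilon$. The information that an arm reveals is then bounded by a minimum over shifts.

**Lemma 3.** *Let $U$ be a set of at least two arms, and partition $[K]$ into cells. For each $i\in U$, let $\phi^i\in[-1,1]^K$ be constant on cells, with $\phi^i_i\ge\phi^i_j+1$ for all $j\in U\setminus\{i\}$. Define*
$$\kappa_i(a)=\min_{z\in\mathbb R}\Big\{z^2+\varepsilon^{-2}\sum_{\text{cells }C\text{ meeting }N(a)}(\phi^i_C-z)^2\Big\}.$$
*Suppose the average of $\kappa_i(a)$ over $i\in U$ is at most $F$ for all $a\in U$, and at most $H$ for all $a\in[K]$. Then, with $1/0=\infty$,*
$$R_G(T,\varepsilon)\ge\frac1{3200}\min\Big\{\varepsilon T,\ \sqrt{T/F},\ (\varepsilon/H)^{1/3}T^{2/3}\Big\}.$$

Applying the lemma to an independent set and to a packing gives our first characterization. Appendix C contains both proofs.

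**Theorem 4.** *For every strongly observable graph, every $\varepsilon\in(0,1]$, and every $T\ge\max\{K^3,(\nu-1)^3/\varepsilon^6\}$,*
$$R_G(T,\varepsilon)=\tilde\Theta\Big(\sqrt{(\nu-1+\varepsilon^2\alpha)T}\Big).$$

Theorem 7 below shows that a threshold of order $\varepsilon^{-6}$ is needed in general.

### 3.4 $\tilde O(\sqrt{K\Lambda_\star})$ Regret Bound for Strongly Revealing Graphs

The shift-invariant form of a small-loss bound replaces the loss of the best arm by $\Lambda_\star$. This requires more than $\nu=1$, because a common witness may itself be a bad arm whose loss says nothing about the level.

**Theorem 5.** *If $G$ is strongly revealing, an instance of Algorithm 1 ensures*
$$\mathrm{Reg}=O\big(\sqrt{K\Lambda_\star\ln(KT)}+K\ln(KT)\big)$$
*without knowing $\Lambda_\star$. On any other graph, every algorithm has worst-case regret at least $\sqrt T/512$ over sequences with $\Lambda_\star=0$.*

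The upper bound assigns each pair of arms to its observing member, as in Cesa-Bianchi et al. (2026), and uses the log-barrier, as in Foster et al. (2016). The proof is in Appendix D.

## 4 Weakly Observable Graphs

On a weakly observable graph, the learner must sometimes pay for information by playing bad arms. It can observe a hidden arm directly, at noise level $1$. It can also compare that arm with a better-known one through a chain of $r$ comparisons, each at noise level $\varepsilon$. Sampling one link of the chain gives variance $r^2\varepsilon^2$, so chains are useful up to length $1/\varepsilon$.

**Theorem 6.** *For every weakly observable graph, every $\varepsilon\in(0,1]$, and every $T\ge K^6/\varepsilon^{12}$,*
$$R_G(T,\varepsilon)=\tilde\Theta\big(\varepsilon\,\delta_\varepsilon^{1/3}\,T^{2/3}\big).$$

At $\varepsilon=1$ this is the rate of Alon et al. (2015). For smaller $\varepsilon$, several behaviors occur.

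- If one arm observes everything and the other $K-1\ge2$ arms observe nothing, the rate is $\varepsilon T^{2/3}$.
- On a directed cycle of length $K\ge3$ without self-loops, the rate is $(\varepsilon K)^{1/3}T^{2/3}$.
- Take arms $v_1,\dots,v_n$ that observe nothing, and $n-1$ further arms, the $k$-th of which observes itself, $v_k$, and $v_{k+1}$. Then $d_r=\Theta(n/r)$ for $r<n$. For $\varepsilon\ge1/n$, the rate is $\varepsilon^{2/3}n^{1/3}T^{2/3}$.

The algorithm sums loss differences along paths, as is standard in partial monitoring (Lattimore and Szepesvári, 2020). It shares these paths through a hierarchy of nets, in the spirit of chaining (Cesa-Bianchi et al., 2017). The metric changes from round to round, because it depends on what the frequently played arms already observe.

Add a ground node $0$ with $\ell_0=0$, and fix a set $\mathcal D$ attaining $d_1$.

> **Algorithm 3 (exploration and estimator for weakly observable graphs).**
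>
> **Network.** Let $\theta=\varepsilon^2/K^2$ and $U=\{i:p_i\ge\theta\}$. On $[K]\cup\{0\}$, create
> - a *free* edge $\{v,0\}$ of length $0$ for each $v\in N(U)$;
> - a *relative* edge $\{v,w\}$ of length $1$ for each comparable pair;
> - an *absolute* edge $\{v,0\}$ of length $1/\varepsilon$ for each arm $v$.
>
> Give each edge an observer, that is, an arm revealing the loss difference along it. For free edges, choose the observer in $U$. Let $\rho$ be the shortest-path distance.
>
> **Nets.** If $|U|=1$, let $X_0=U$. Otherwise, every arm of $U\setminus N(U)$ is weakly observable, so $U$ is covered by $N(U)$ and the sets $N(a)$ for $a\in\mathcal D$. Let $X_0$ contain one representative in $U$ from each of these sets that meets $U$.
>
> For $k\ge1$, let $X_k$ be a maximal subset of $U$ with pairwise $\rho$-distances at least $2^k$. Stop at the first $k^\star\ge0$ for which $X_{k^\star}$ is a singleton $\{o\}$. For $k<k^\star$ and $x\in X_k$, let $\pi_{k,x}$ be a simple path from $x$ to $X_{k+1}$ of length less than $2^{k+1}$.
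>
> **Exploration.** Choose one of the following $k^\star+2$ layers uniformly.
> - *Uniform layer:* play a uniform arm of $[K]$.
> - *Dominating layer:* play a uniform arm of $\mathcal D$.
> - *Layer $k<k^\star$:* draw $x\in X_k$ uniformly. Select each edge $e$ of $\pi_{k,x}$ with probability $\mathrm{len}(e)/2^{k+1}$, at most one edge in total, and play its observer. If no edge is selected, play any arm.
>
> **Estimator.** Write $\ell_i-\ell_o$ as a sum of differences along a walk.
> - For $i\in U$, go to its representative in $X_0$, either by two free edges or by one relative edge observed from $\mathcal D$. Then follow one path $\pi_{k,x}$ for each $k<k^\star$.
> - For $i\notin U$, use the absolute edges $i\to0\to o$.
>
> To obtain $g_i$, multiply each difference by the indicator of its event and divide by the probability of that event. The events are as follows.
> - For a free edge: the learner does not explore and draws its observer.
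> - For the initial relative edge: the dominating layer draws its observer.
> - For a non-free edge of $\pi_{k,x}$: layer $k$ selects $x$ and this edge.
> - For the two edges used when $i\notin U$: the uniform layer draws the observer.

The key fact is that the points of $X_k$, except possibly one, are $2^{k-1}$-hidden. This bounds $|X_k|$ in terms of $d_{2^{k-1}}$. Appendix E gives the analysis and the matching lower bound.

## 5 Fixed Graphs at All Horizons

When $\varepsilon$ is very small, bad arms are cheap, and exploration can help even on strongly observable graphs. We now describe all such regimes.

For sets of arms $A$ and $A'$, let $\Gamma(A,A')$ be the following undirected graph on $[K]\cup\{0\}$. Join $v$ and $w$ if both lie in $N(a)$ for some $a\in A$. Join $v$ and $0$ if $v\in N(A')$. Each condition below requires that every pair $P=\{i,j\}$ of arms be connected in the indicated graph.

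| C1 | C2 | C3 | C4 | C5 |
|---|---|---|---|---|
| $\Gamma(P,\emptyset)$ | $\Gamma(P,P)$ | $\Gamma([K],\emptyset)$ | $\Gamma([K],P)$ | $\Gamma([K],[K])$ |

Condition C2 is strong observability, C5 is observability, and C1 is strong observability with $\nu=1$. Condition C1 implies C2 and C3, each of which implies C4, which implies C5. The seven cases below therefore partition all graphs.

**Theorem 7.** *For every graph, every $\varepsilon\in(0,1]$, and every $T\ge2$, the minimax regret $R_G(T,\varepsilon)$ is $\Theta_K$ of the following rate.*

| Conditions | Rate | Example |
|---|---|---|
| C1 | $\varepsilon\sqrt T$ | undirected star with self-loops |
| C2 and C3, not C1 | $\min\{\sqrt T,\varepsilon T^{2/3}\}$ | undirected four-node path with self-loops |
| C2, not C3 | $\min\{\varepsilon T,\sqrt T\}$ | bandits |
| C3, not C2 | $\varepsilon T^{2/3}$ | one revealing arm, two blind arms |
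| C4, neither C2 nor C3 | $\min\{\varepsilon T,\sqrt T+\varepsilon T^{2/3}\}$ | $N(1)=\{1\},\ N(2)=\{2,3\},\ N(3)=\{2\}$ |
| C5, not C4 | $\min\{\varepsilon T,\varepsilon^{1/3}T^{2/3}\}$ | directed three-cycle without self-loops |
| not C5 | $\varepsilon T$ | any unobservable graph |

The proof is in Appendix F.

## Conclusions and Open Problems

We have extended the minimax characterization of feedback graphs to every effective range, and identified the graphs that admit shift-invariant small-loss bounds.

Three refinements remain open. First, our graph parameters are sharp only for long horizons. Short horizons involve other parameters even when $\varepsilon=1$ (Kocák and Carpentier, 2023). Second, the algorithms of Sections 4 and 5 take $\varepsilon$ as input. Third, we do not know the optimal dependence on the graph in Theorem 5.

## A Proofs for Section 3.1

**Proof of Lemma 1.** Let $\Psi_t$ be the function minimized by $p_t$. Since $\Psi_1(p_1)\ge0$, telescoping gives, for every $u\in\Omega$,
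$$\sum_t\langle p_t-u,g_t\rangle\le\psi_{T+1}(u)+\sum_t\big[\Psi_t(p_t)-\Psi_{t+1}(p_{t+1})+\langle p_t,g_t\rangle\big].$$
We have $\psi_{t+1}\ge\psi_t$. By the optimality of $p_t$, each bracket is therefore at most
$$\langle p_t-p_{t+1},g_t\rangle-D_{\psi_t}(p_{t+1},p_t),$$
where $D$ denotes the Bregman divergence.

We bound this one coordinate at a time. Write $x=p_{t,i}$ and $g=g_{t,i}$. Let $f$ be the coordinate function of $\psi_t$, so that $f''(y)=\beta_ty^{-\lambda}+\gamma y^{-2}$.

For $y\ge2x$, condition (b) gives $f'(y)-f'(x)\ge\gamma/(2x)\ge|g|$. Hence $(x-y)g-D_f(y,x)$ is nonincreasing in $y$ on this range. On $(0,2x]$ we have $f''\ge f''(x)/4$, so for $y\le 2x$,
$$(x-y)g-D_f(y,x)\le(x-y)g-\tfrac18f''(x)(y-x)^2\le 2g^2/f''(x).$$
Each bracket is thus at most $\omega_t$.

Let $X=\sum_t\omega_t=Z_\lambda\beta_{T+1}$. Condition (b) gives $\omega_t\le\gamma K/2$, and the definition of $\omega_t$ gives $\beta_t\omega_t\le2\sum_ip_{t,i}^\lambda g_{t,i}^2$. Therefore
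$$X^2=\sum_t\big(2Z_\lambda\beta_t\omega_t+\omega_t^2\big)\le4Z_\lambda\sum_{t,i}p_{t,i}^\lambda g_{t,i}^2+\frac{\gamma K}2X .$$
Solving for $X$, and using $\psi_{T+1}(u)\le X+\gamma K\ln(KT)$ and $\ln(KT)\ge1$, we get
$$\sum_t\langle p_t-u,g_t\rangle\le4\sqrt{Z_\lambda\sum_{t,i}p_{t,i}^\lambda g_{t,i}^2}+2\gamma K\ln(KT).$$

By (a), the left side has expectation $\mathbb E\sum_t\langle p_t-u,\ell_t\rangle$. Take $u=(1-1/T)\mathbf 1_{\{i^\star\}}+\mathbf 1/(KT)$, where $i^\star$ is the best arm. This costs at most $\max_t\varepsilon_t$ in total. Exploration costs at most $\mu\varepsilon_t$ in round $t$. Jensen's inequality finishes the proof. ∎

## B Proofs for Section 3.2

We first record how arms without self-loops affect links.

**Lemma 8.** *Let $G$ be strongly observable.*

1. *If $\bar S\ne\emptyset$ and $i,j$ are unlinked, then $\bar S=\{i,j\}$.*
2. *We have $\nu\le2\alpha$.*
3. *If $|\bar S|\ne1$, then every $N(a)$ is nonempty, and two arms are linked exactly when they observe a common arm.*

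**Proof.** Let $u\in\bar S$. Any two other arms both observe $u$, and any $j\in S$ observes both $j$ and $u$. So an unlinked pair contains every arm of $\bar S$ and no arm of $S$. This proves part 1, and gives $\nu\le2$ when $\bar S\neq\emptyset$. When $\bar S=\emptyset$, unlinked arms are nonadjacent, so $\nu\le\alpha$. This proves part 2.

For part 3, each arm observes itself if $\bar S=\emptyset$, and observes an arm of $\bar S$ if $|\bar S|\ge2$. Now suppose $j$ observes both $i$ and $j$. In the first case, both arms observe $i$. In the second case, both observe any $u\in\bar S\setminus\{i\}$. ∎

The next lemma is a version of known graph inequalities (Mannor and Shamir, 2011; Alon et al., 2015, Lemma 5). We include a short proof.

**Lemma 9.** *Consider a graph with independence number $\alpha'$ and node weights $p_i\ge\eta>0$ that sum to at most one. Let $W_i$ be the total weight of $i$ and its in-neighbors. Then*
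$$\sum_ip_i/W_i\le1+2\alpha'\ln(1/\eta).$$
*If the graph is undirected, the sum is at most $\alpha'$.*

**Proof.** In the undirected case, give node $i$ an independent exponential clock of rate $p_i$. It rings before all its neighbors with probability $p_i/W_i$. The nodes that do so form an independent set, which proves the claim.

In general, let $X=\{i:W_i\le x\}$. For $i\in X$, let $W_i'$ be the weight of $i$ and its neighbors in $X$ in either direction. Cauchy–Schwarz and the undirected case give
$$p(X)^2\le\alpha'\sum_{i\in X}p_iW_i'\le2\alpha'\sum_{i\in X}p_iW_i\le2\alpha'x\,p(X).$$
So $p(X)\le2\alpha'x$, and
$$\sum_i\frac{p_i}{W_i}=\int_0^{1/\eta}p(\{i:W_i\le1/s\})\,ds\le1+2\alpha'\ln(1/\eta).\qquad∎$$

**Proof of Theorem 2.** If $|\bar S|=1$, then $\nu=1$ by Lemma 8. The modified graph has all self-loops, packing number one, and the same $\alpha$. The analysis below for $\nu=1$ uses only loss differences, so it applies to the modified losses. We may therefore assume $|\bar S|\ne1$.

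Fix a round. Let $\sigma_t=\varepsilon_t$ if $\nu=1$, and $\sigma_t=c_t+\varepsilon_t$ otherwise. Then $\varepsilon_t\le\sigma_t\le\sigma$.

*Mean.* If $\nu=1$, then $M(a)=[K]$ for all $a$ by Lemma 8. If $\nu\ge2$, then $y=0$. In both cases $\mathbb E\hat m_a=m_a-\mathbb Ey$. Hence
$$\mathbb E\hat\ell_i=\sum_{a\in A_i}\frac{p_a}{W_i}\big[(\ell_i-m_a)+(m_a-\mathbb Ey)\big]=\ell_i-\mathbb Ey .$$
Step 4 subtracts a multiple of $\mathbf 1$, so condition (a) of Lemma 1 holds.

*Size.* We have
$$|\ell_i-m_a|\le\varepsilon_t,\qquad |\hat m_a|\le\sigma_t/V_a,\qquad \mathbb E\hat m_a^2\le\sigma_t^2/V_a.$$
For $i\in S$, we have $W_i\ge p_i$, and every $a\in A_i$ has $V_a\ge V_i/2\ge p_i/2$. Using Jensen's inequality for the average over $a$,
$$p_i|\hat\ell_i|\le3\sigma_t,\qquad\mathbb E\hat\ell_i^2\le\frac{2\varepsilon_t^2}{W_i}+\frac{4\sigma_t^2}{V_i}.$$
For $i\in\bar S$, all arms of $A_i$ observe $i$, so $V_a\ge W_i=1-p_i$ for $a\in A_i$. Thus
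$$|\hat\ell_i|\le\frac{2\sigma_t}{1-p_i},\qquad\mathbb E\hat\ell_i^2\le\frac{4\sigma_t^2}{1-p_i}.$$

In what follows, omit the terms involving $i_0$ if it does not exist. Every $i\in\bar S\setminus\{i_0\}$ has $p_i\le1/2$, and every $i\ne i_0$ has $p_i\le1-p_{i_0}$. Since $g_{i_0}=0$, we obtain $p_i|g_i|\le5\sigma_t\le\gamma/2$ for all $i$. This is condition (b).

*Second moment.* The same bounds give
$$\begin{aligned}
\mathbb E\sum_ip_ig_i^2&\le2\sum_{i\ne i_0}p_i\,\mathbb E\hat\ell_i^2+2(1-p_{i_0})\,\mathbb E\hat\ell_{i_0}^2\\
&\le4\varepsilon_t^2\sum_{i\in S}\frac{p_i}{W_i}+8\sigma_t^2\sum_i\frac{p_i}{V_i}+24\sigma_t^2 .
\end{aligned}$$
By Lemma 8, $M(i)$ consists of $i$ and the arms linked to it. Lemma 9 therefore gives $\sum_ip_i/V_i\le\nu$.

For the other sum, let $G'$ be the graph on $S$ with an edge $a\to i$ whenever $a\in A_i$. Group the arms by $\lfloor\log_2(1/V_i)\rfloor$. There are at most $1+\log_2(KT)$ groups, and $G'$ agrees with $G$ inside each group. So $G'$ has independence number at most $\alpha(1+\log_2(KT))$. Lemma 9 gives $\sum_{i\in S}p_i/W_i=O(\alpha\ln^2(KT))$.

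Finally, $\nu\sigma_t^2\le4(\nu-1)c_t^2+4\alpha\varepsilon_t^2$, by the definition of $\sigma_t$ and because $\nu\le2\alpha$. The theorem follows from Lemma 1. ∎

## C Proofs for Section 3.3

The *affinity* of two laws is $\int\sqrt{dP\,dQ}$. It is multiplicative over products, and it does not decrease when the same map is applied to both laws. Affinity at least $1-x$ implies total variation at most $\sqrt{2x}$.

**Lemma 10.** *Let $\mathbb P$ and $\mathbb Q$ be two i.i.d. environments. Suppose the feedback laws of each arm $a$ have affinity at least $1-h(a)$, where $h\ge0$. For every learner and every event $\mathcal E$ determined by its actions,*
$$\mathbb Q(\mathcal E)\ge\mathbb P(\mathcal E)-128\,\mathbb E_{\mathbb P}\sum_th(I_t)-\frac18 .$$

**Proof.** By averaging, we may assume the learner is deterministic. For $x\le 1$, stop the game just before the running sum of $h(I_t)$ would exceed $x$.

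The stopped transcripts have affinity at least $1-x$, by induction on the number of rounds. Indeed, let $a$ be the first action. If $h(a)>x$, the transcript is empty. Otherwise the affinity is at least $(1-h(a))(1-x+h(a))\ge1-x$.

Take $x=1/128$, so that the total variation is at most $1/8$. The event that $\mathcal E$ occurs and the game is never stopped is determined by the stopped transcript. Markov's inequality bounds the probability of stopping under $\mathbb P$. ∎

**Proof of Lemma 3.** Let
$$\Delta=\tfrac1{400}\min\big\{\varepsilon,\ (FT)^{-1/2},\ (\varepsilon/(HT))^{1/3}\big\}.$$
In each round, draw $\zeta$ and one variable $\xi_C$ per cell, independently from the density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. In environment $\mathbb P_i$, an arm $v$ in cell $C$ has loss
$$\ell_v=\frac38+\frac\zeta8+\frac{\varepsilon\xi_C}8+\frac\varepsilon4\mathbb 1\{v\notin U\}-\Delta\phi^i_v .$$
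Environment $\mathbb P_0$ omits the last term. All losses lie in $[0,1]$, and the effective range is at most $\varepsilon$. Under $\mathbb P_i$, the mean of every other arm exceeds that of $i$ by at least $\Delta$.

*Information.* Since $\int((\sqrt f)')^2=\pi^2/4$, the density $f$ and its translate by $s$ have affinity at least $1-\pi^2s^2/8$. For any $z$, the feedback of $a$ under $\mathbb P_i$ is obtained from its feedback under $\mathbb P_0$ by two kinds of translation:

- translate $\zeta$ by $-8\Delta z$;
- translate $\xi_C$ by $-8\Delta(\phi^i_C-z)/\varepsilon$ for each cell $C$ meeting $N(a)$.

Lemma 10 therefore applies to $\mathbb P_0$ and $\mathbb P_i$ with $h_i(a)=80\Delta^2\kappa_i(a)$.

*Regret.* Suppose a learner has worst-case regret less than $\Delta T/8$. Under $\mathbb P_0$, arms outside $U$ have gap $\varepsilon/4$, so they are played at most $\Delta T/\varepsilon$ times in expectation. Hence
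$$\frac1{|U|}\sum_{i\in U}\mathbb E_0\sum_th_i(I_t)\le80\Delta^2\Big(FT+\frac{H\Delta T}\varepsilon\Big)\le80\big(400^{-2}+400^{-3}\big)<\frac1{1024}.$$

Let $\mathcal E_i$ be the event that $i$ is played at most $T/2$ times. At most one of these events fails, so the average of $\mathbb P_0(\mathcal E_i)$ is at least $1/2$. By Lemma 10, some $i$ has $\mathbb P_i(\mathcal E_i)\ge1/4$. The regret under $\mathbb P_i$ is then at least $\Delta T/8$, a contradiction. ∎

We will use three immediate bounds:

- $\kappa_i(a)=0$ if $\phi^i$ vanishes on $N(a)$;
- $\kappa_i(a)\le1$ if $\phi^i$ is constant on $N(a)$;
- $\kappa_i(a)\le\varepsilon^{-2}$ if $\phi^i=\pm\mathbf 1_C$ for a single cell $C$.

**Proof of Theorem 4.** The upper bound is Theorem 2, with $\sigma=\varepsilon$ when $\nu=1$. The additive term is absorbed because $K\le\sqrt T$.

For the lower bound, first use singleton cells and $\phi^i=\mathbf 1_{\{i\}}$, so that $H=\varepsilon^{-2}$ is valid. Taking $U$ to be any pair and $F=\varepsilon^{-2}$ gives
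$$R_G(T,\varepsilon)=\Omega(\varepsilon\sqrt T)\quad\text{for every graph and every }T.\tag{1}$$
If $\alpha\ge2$, take $U$ to be a maximum independent set. Then $F=1/(\alpha\varepsilon^2)$ is valid. Since $T\ge\alpha^3$, Lemma 3 gives $\Omega(\varepsilon\sqrt{\alpha T})$.

If $\nu\ge2$, let $U$ be a set of $\nu$ pairwise unlinked arms. The sets $N(a)$ for $a\in U$ are disjoint. Use them as cells, with one more cell for the remaining arms.

- If $\bar S=\emptyset$, let $\phi^i=\mathbf 1_{N(i)}$.
- Otherwise $U=\bar S=\{i,j\}$ by Lemma 8. Let $\phi^i=\mathbf 1_{N(j)}$ and $\phi^j=\mathbf 1_{N(i)}$.

In both cases Lemma 3 applies with $F=1/\nu$ and $H=\varepsilon^{-2}$. It gives $\Omega(\min\{\sqrt{\nu T},\varepsilon T^{2/3}\})$, which is $\Omega(\sqrt{(\nu-1)T})$ under the assumption on $T$. ∎

## D Proofs for Section 3.4

**Proof of Theorem 5.** *Upper bound.* For each pair, fix a member $o(i,j)=o(j,i)$ that observes both. Run Algorithm 1 with $\lambda=2$, $\gamma=2$, $\mu=0$, and
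$$g_i=\sum_{j\ne i}\frac{p_j\,\mathbb 1\{I=o(i,j)\}}{p_{o(i,j)}}(\ell_i-\ell_j).$$
Then $\mathbb Eg_i=\ell_i-\langle p,\ell\rangle$.

Suppose $I=a$, and let $Y=\{j\ne a:o(a,j)=a\}$. We have $p_ag_a=\sum_{j\in Y}p_j(\ell_a-\ell_j)$, and $g_j=\ell_j-\ell_a$ for $j\in Y$. All other coordinates vanish. So $p_i|g_i|\le1$, and by Cauchy–Schwarz,
$$\sum_ip_i^2g_i^2\le2\sum_{j\in Y}p_j(\ell_j-\ell_a)^2.$$
Averaging over $a$ gives
$$\mathbb E\sum_ip_i^2g_i^2\le2\sum_{i<j}p_ip_j(\ell_i-\ell_j)^2=2\,\mathrm{Var}_{i\sim p}(\ell_i)\le2\big(\langle p,\ell\rangle-c_t\big).$$
Lemma 1 yields $\mathrm{Reg}\le4\sqrt{2Z_2(\mathrm{Reg}+\Lambda_\star)}+4Z_2+1$. Solving for $\mathrm{Reg}$ proves the claim.

*Lower bound.* Take a pair $i,j$ such that neither observes both, and give all other arms loss $1$. Let $\Delta=1/(64\sqrt T)$. Under $\mathbb P_i$, set $(\ell_i,\ell_j)=(0,1)$ with probability $\Delta$, and otherwise set both losses to the same fair bit. Define $\mathbb P_j$ symmetrically. In both environments $\Lambda_\star=0$ surely.

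Arms $i$ and $j$ each see at most one random bit, with mean $(1\pm\Delta)/2$. Their feedback has affinity at least $\sqrt{1-\Delta^2}\ge1-\Delta^2$. The full loss vectors have affinity $1-\Delta$. So Lemma 10 applies with $h=\Delta^2$ on the pair and $h=\Delta$ elsewhere.

Suppose the regret is less than $\Delta T/8$ in both environments. Arms outside the pair have gap at least $1/2$, so they are played at most $\Delta T/4$ times in expectation. Hence
$$\mathbb E_i\sum_th(I_t)\le\tfrac54\Delta^2T<1/1024.$$
Let $\mathcal E$ be the event that $j$ is played at most $T/2$ times. The regret bound under $\mathbb P_i$ gives $\mathbb P_i(\mathcal E)\ge3/4$, and Lemma 10 gives $\mathbb P_j(\mathcal E)\ge1/2$. The regret under $\mathbb P_j$ is then at least $\Delta T/4$, a contradiction. ∎

## E Proofs for Section 4

Write $\delta=\delta_\varepsilon$, so that $1\le d\le\delta\le K/\varepsilon^2$. Let $J=\log_2(16/\varepsilon)$.

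**Lemma 11.** *In Algorithm 3, $k^\star+2\le J$, and $4^k|X_k|\le8\delta$ for all $k<k^\star$.*

**Proof.** All $\rho$-distances are at most $2/\varepsilon$, which gives the first claim. For $k=0$, we have $|X_0|\le d+1\le2\delta$.

Let $1\le k<k^\star$ and $r=2^{k-1}$. The set $X_k$ has at least two points, at pairwise distance at least $2r$. Hence $r\le1/\varepsilon$.

At most one point $x\in X_k$ has $\rho(x,0)<r$. Every other point satisfies $\mathrm{dist}(x,N(U))\ge\rho(x,0)\ge r$. It also satisfies $\mathrm{dist}(x,j)\ge2r$ for each $j\in X_k\setminus\{x\}$, so it is $r$-hidden.

No set $N(a)$ is within distance $r-1$ of two such points, since their distance would then be at most $2r-1$. Thus $d_r\ge|X_k|-1\ge|X_k|/2$. It follows that $4^k|X_k|\le8r^2d_r\le8\delta$. ∎

**Proof of Theorem 6.** *Upper bound.* Use Algorithm 3 inside Algorithm 1, with $\lambda=1$ and $\mu=(\delta/T)^{1/3}\le1/2$. By construction, $\mathbb Eg_i=\ell_i-\ell_o$. Each layer is chosen with probability at least $\mu/J$.

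Consider $i\in U$. A simple path contains at most two free edges, so the walk of $i$ contains at most $2J$ of them. Each has an event of probability at least $\theta/2$. Their total contribution has magnitude at most $4J/\theta$ and second moment at most $8J^2/\theta$.

The events of the other edges are disjoint from each other and from the events of the free edges. The initial relative edge contributes magnitude at most $\varepsilon Jd/\mu$ and second moment at most $\varepsilon^2Jd/\mu$.

A non-free edge $e$ of $\pi_{k,x}$ has loss difference at most $\varepsilon\,\mathrm{len}(e)$. Its event has probability at least $\mu\,\mathrm{len}(e)/(J|X_k|2^{k+1})$. By Lemma 11, its term has magnitude at most $16\varepsilon J\delta/\mu$. The second moments along the path sum to at most
$$\frac{\varepsilon^2J|X_k|2^{k+1}}\mu\sum_{e\in\pi_{k,x}}\mathrm{len}(e)\le\frac{\varepsilon^2J\,4^{k+1}|X_k|}{\mu}\le\frac{32\varepsilon^2J\delta}\mu .$$

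For $i\notin U$, we have $|g_i|\le2JK/\mu$ and $\mathbb Eg_i^2\le4JK/\mu$, while $p_i<\varepsilon^2/K^2$.

Altogether, condition (b) holds with $\gamma=8J/\theta+32\varepsilon J\delta/\mu$, and
$$\mathbb E\sum_ip_ig_i^2\le\frac{8J^2}\theta+\frac{36\varepsilon^2J^2\delta}\mu .$$
Since $J=O(\ln T)$, Lemma 1 gives
$$\mathrm{Reg}=\tilde O\Big(\varepsilon\delta^{1/3}T^{2/3}+\frac K\varepsilon\sqrt T+\frac{K^3}{\varepsilon^2}+\varepsilon K\delta^{2/3}T^{1/3}\Big).$$
The first term dominates when $T\ge K^6/\varepsilon^{12}$.

*Lower bound.* Let $r$ attain the maximum in the definition of $\delta$. If $r=1$, scaling the losses gives $R_G(T,\varepsilon)\ge\varepsilon R_G(T,1)$. We then use Theorem 1 of Alon et al. (2015), which states that $R_G(T,1)=\tilde\Theta(d^{1/3}T^{2/3})$ for weakly observable $G$ and $T\ge K^3$.

Suppose $r\ge2$, and let $s=\lfloor r/2\rfloor\ge r/3$. Let $X$ be a maximal set of $r$-hidden arms with pairwise distances at least $r$. Every $r$-hidden arm is at distance less than $r$ from $X$. Choosing one observer for each point of $X$ therefore shows that $|X|\ge d_r$.

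For $x\in X$, define
$$B_x=\{v:\mathrm{dist}(x,v)<s\},\qquad\phi^x_v=\max\{0,\ 1-\mathrm{dist}(x,v)/s\}.$$
Since $2s-1<r$, these balls are disjoint and no set $N(a)$ meets two of them. Since $x$ is $r$-hidden, $N(x)$ does not meet $B_x$. We distinguish two cases.

- **$|X|\ge4$.** Draw an arc $x\to x'$ when $N(x)$ meets $B_{x'}$. This graph has no loops and has out-degree at most one, so it is three-colorable. Let $U$ be a largest color class. Then $|U|\ge|X|/3$ and $|U|\ge2$. The cells are the nonempty spheres $\{v:\mathrm{dist}(x,v)=k\}$ for $x\in U$ and $0\le k<s$, with one more cell for the remaining arms.
- **$|X|\le3$.** Take $x\in X$ and an arm $j$ witnessing that $x$ is $r$-hidden. Let $U=\{x,j\}$ and $\phi^j=-\phi^x$. The cells are the spheres around $x$ of radius less than $s$, with one more cell for the remaining arms.

In both cases, all perturbations vanish on $N(U)$, so we may take $F=0$.

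Suppose $N(a)$ meets a ball $B_x$ in use. The arms of $N(a)$ are pairwise comparable and avoid the other balls. So they occupy at most two cells, on which $\phi^x$ differs by at most $1/s$. Taking $z$ to be one of these values gives
$$\kappa_x(a)\le1+(s\varepsilon)^{-2}\le2(s\varepsilon)^{-2}.$$
In the first case, at most one $x\in U$ has $\kappa_x(a)>0$. In the second case, $\kappa_j=\kappa_x$ and $|X|\le3$. Either way, we may take
$$H=\frac6{|X|s^2\varepsilon^2}\le\frac{54}{\delta\varepsilon^2}.$$
Since $T\ge\delta$, Lemma 3 gives $\Omega(\varepsilon\delta^{1/3}T^{2/3})$. ∎

## F Proofs for Section 5

**Proof of Theorem 7.** *Upper bounds.* Every learner has regret at most $\varepsilon T$. Suppose now that one of C1–C5 holds. Run Algorithm 1 with $\lambda=1$ and uniform exploration, so that arm $a$ is played with probability $q_a=(1-\mu)p_a+\mu/K$.

Let $k$ maximize $p_k$, and set $g_k=0$. For $i\ne k$, take a simple path from $i$ to $k$ in the graph that the condition provides for $P=\{i,k\}$. It has at most $K$ edges. Each edge $e=(v,w)$ has an observer $a_e$ in the corresponding set $A$ or $A'$. With $\ell_0=0$, define
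$$g_i=\sum_{e=(v,w)}\frac{\mathbb 1\{I=a_e\}}{q_{a_e}}(\ell_v-\ell_w),\qquad\text{so that}\quad\mathbb Eg_i=\ell_i-\ell_k .$$

Let $x$ and $y$ be uniform upper bounds on $|\ell_v-\ell_w|\,p_i/q_{a_e}$ and $(\ell_v-\ell_w)^2p_i/q_{a_e}$, respectively. Then $p_i|g_i|\le Kx$ and $\mathbb E\sum_ip_ig_i^2\le K^3y$. Lemma 1 with $\gamma=2Kx$ gives
$$\mathrm{Reg}=O_K\big(\sqrt{yT}+x\ln T+\varepsilon+\mu\varepsilon T\big).$$

The ratio $p_i/q_{a_e}$ is at most $2$ if $a_e\in P$, and at most $K/\mu$ otherwise. The difference $|\ell_v-\ell_w|$ is at most $1$ on edges at the ground node, and at most $\varepsilon$ on the others. Up to factors depending on $K$, we obtain the following.

| Condition that holds | $\mu$ | $x$ | $y$ | Regret |
|---|---|---|---|---|
| C1 | $0$ | $\varepsilon$ | $\varepsilon^2$ | $\varepsilon\sqrt T$ |
| C2 | $0$ | $1$ | $1$ | $\sqrt T$ |
| C3 | $T^{-1/3}/2$ | $\varepsilon/\mu$ | $\varepsilon^2/\mu$ | $\varepsilon T^{2/3}$ |
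| C4 | $T^{-1/3}/2$ | $1+\varepsilon/\mu$ | $1+\varepsilon^2/\mu$ | $\sqrt T+\varepsilon T^{2/3}$ |
| C5 | $(\varepsilon^2T)^{-1/3}/2$ | $1/\mu$ | $1/\mu$ | $\varepsilon^{1/3}T^{2/3}$ |

The last row assumes $\varepsilon^2T\ge1$. Otherwise the trivial bound $\varepsilon T$ is smaller.

*Lower bounds.* Suppose $P=\{i,j\}$ is disconnected in $\Gamma(A,A')$. The component of one of the two arms does not contain $0$. Say it is the component $C$ of $i$.

Apply Lemma 3 with $U=P$, cells $C$ and $[K]\setminus C$, and $\phi^i=\mathbf 1_C=-\phi^j$. These vectors vanish on $N(a)$ for $a\in A'$, and are constant on $N(a)$ for $a\in A$. The three bounds on $\kappa$ from Appendix C give the following, up to a universal constant.

| Condition that fails | $F$ | $H$ | Lower bound |
|---|---|---|---|
| C1 | $1$ | $\varepsilon^{-2}$ | $\min\{\sqrt T,\varepsilon T^{2/3}\}$ |
| C2 | $0$ | $\varepsilon^{-2}$ | $\varepsilon T^{2/3}$ |
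| C3 | $1$ | $1$ | $\min\{\varepsilon T,\sqrt T\}$ |
| C4 | $0$ | $1$ | $\min\{\varepsilon T,\varepsilon^{1/3}T^{2/3}\}$ |
| C5 | $0$ | $0$ | $\varepsilon T$ |

The third row uses $\varepsilon^{1/3}T^{2/3}=(\varepsilon T)^{1/3}(\sqrt T)^{2/3}\ge\min\{\varepsilon T,\sqrt T\}$.

The first case of the theorem follows from (1). The fifth follows by taking the larger of the lower bounds for C2 and C3. Each remaining case is matched by the row of its failing condition. ∎
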